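# A Deterministic Primal–Dual Mirror Descent Method with Total Complexity Õ(1/ε) for Doubly Sparse Nonsmooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex programs on the nonnegative orthant are considered in which the objective and the constraints are sums of Lipschitz convex terms. Each term depends on at most $s$ variables and has its own subgradient oracle. A deterministic method is proposed that finds a point and Lagrange multipliers with constraint violation and duality gap at most $\varepsilon$ in $\tilde O(s^4(v+\sqrt s\,MR/\varepsilon))$ operations on real numbers. Here $v$ is the number of constraints violated at the origin (their list is given), and $M$ bounds the sum of the Lipschitz constants of the terms of any one function. The number $R$ is a known bound on the $\ell_1$ norm of a solution, each variable being weighted by the number of terms containing it. The dual function is taken over the corresponding ball. The size of the problem enters only through logarithms, and the size of the dual solution does not enter. For every fixed $s\ge2$, the dependence on $MR/\varepsilon$ is optimal up to logarithms, even among randomized methods. For linear programs with bounded entries, the dependence on the row and column sparsity is also optimal up to logarithms among deterministic methods.

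**Keywords:** mirror descent method, nonsmooth convex optimization, functional constraints, huge-scale problems, sparse updates, lower bounds.

## 1. INTRODUCTION

In [1], the mirror descent method [2] with switching between the objective and a violated constraint was applied to problems with a huge number of constraints. This continued the work in [3–5] on methods whose steps change only a few variables. Suppose that a linear program has $m$ constraints, at most $s_m$ nonzero entries in each column, and rows (including the objective) of $\ell_1$ norm at most $M$. After preprocessing, the randomized method of [1] performs

$$O\Big(s_m\log m\sum_j (Mx_{*j}/\varepsilon)^2\Big)\tag{1}$$

operations, where $x_*$ is a solution.

The dimension hardly affects (1), but the dependence on $1/\varepsilon$ is quadratic. The methods of [6–9] have a linear dependence on $1/\varepsilon$, but the coefficient of $1/\varepsilon$ grows polynomially with the size of the problem. Moreover, they rely on a bilinear structure.

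In this paper, the two advantages are combined, without randomization and for arbitrary nonsmooth convex terms of few variables. Under the assumptions listed in the abstract, for fixed $s$, the number of operations is

$$\tilde O\Big(v+\sum_j c_j\,Mx_{*j}/\varepsilon\Big),\tag{2}$$

where $c_j$ is the number of terms containing $x_j$ and the sum is assumed known up to a constant factor. Thus, the squares in (1) can be removed. The method needs access to the individual terms and to the lists showing which variables occur in which terms. It need not read the whole problem.

In Section 2, the method is described and analyzed for systems of convex inequalities. In Section 3, it is applied to optimization problems and its primal–dual property is established. Lower bounds are proved in Section 4. In Section 5, the results are compared with earlier ones and examples are given.

## 2. MIRROR DESCENT METHOD FOR SPARSE SYSTEMS OF CONVEX INEQUALITIES

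Consider the system

$$g_l(x)\le0,\quad l=1,\dots,m,\qquad x\ge0.\tag{3}$$

Each $g_l:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz in the Euclidean norm $\|\cdot\|$. It depends only on the variables with indexes in a set $N_l$, where $1\le|N_l|\le s$. Put $J_j=\{l:j\in N_l\}$ and $c_j=|J_j|$, and assume that $c_j\ge1$. For a given $R>0$, define

$$Q=\Big\{x\ge0:\ \sum_jc_jx_j\le R\Big\}.\tag{4}$$

We have random access to the arrays $N_l$, $J_j$ and their lengths. We are also given the list of the $v$ constraints with $g_l(0)>0$. An oracle returns the value and a subgradient of any one function $g_l$. Arithmetic operations, comparisons, square roots, $\exp$, and $\ln$ on real numbers have unit cost. Vectors are returned as lists of nonzero components.

Let $0<\varepsilon\le MR$. The aim is to find one of the following:

- **(a)** a point $\bar x\ge0$ with $g_l(\bar x)\le\varepsilon$ for all $l$;
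- **(b)** a vector $Y\ge0$ with $\sum_lY_lg_l(x)>0$ for all $x\in Q$.

If (3) has a solution in $Q$, only (a) is possible.

**Normalization.** Replacing $g_l(x)$ by $g_l(Rx)/(MR)$, we assume that $M=R=1$ and $\varepsilon\le1$. Then $\|x\|\le1$ on $Q$. If $g_l(0)>1$, the $l$th unit vector is an answer (b).

If $g_l(0)<-1$, we add a constant to $g_l$ when it is first accessed, so that $g_l(0)=-1$. An answer (a) remains valid for the original function. So does an answer (b) after $Y_l$ is set to zero, because the modified function is nonpositive on $Q$. Thus, we may assume that $|g_l(0)|\le1$.

Set

$$\Lambda=20+3\ln\frac{2sm}{\varepsilon},\quad T=\frac\Lambda\varepsilon,\quad H=24\Lambda,\quad \eta=\frac1{500\sqrt s\,T+v},\quad \delta=\frac{\eta}{4sm},\quad \zeta=\frac{\eta}{mTH}.\tag{5}$$

Since $2H+8\le50\Lambda$ and $1/\delta\le501\Lambda(2sm/\varepsilon)^2$, we have

$$(2H+8)/\delta\le e^{\Lambda-1/2}.\tag{6}$$

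**Penalty functions.** For $U=(X,t)$ with $t\ge1$, consider the Moreau envelope

$$G_l(U)=\min_w\Big\{tg_l(w/t)+\tfrac12\|X-w\|^2\Big\}=\max_a\Big\{\langle a,X\rangle-tg_l^*(a)-\tfrac12\|a\|^2\Big\},\tag{7}$$

where $g_l^*$ is the conjugate function. The maximizer $a(U)$ equals $X-w(U)$, where $w(U)$ is the minimizer. It is supported on $N_l$, and $\|a(U)\|\le1$. The function $G_l$ is convex and continuously differentiable, with $\nabla G_l(U)=(a(U),-g_l^*(a(U)))$. Furthermore,

$$tg_l(X/t)-\tfrac12\le G_l(U)\le tg_l(X/t),\qquad G_l(X+he_j,t)\le G_l(U)+ha_j(U)+\tfrac12h^2.\tag{8}$$

Strong concavity in $a$ gives

$$G_l(U)\ge G_l(U')+\langle\nabla G_l(U'),U-U'\rangle+\tfrac12\|a(U)-a(U')\|^2.\tag{9}$$

Define the convex function $\Phi_l=\delta\exp G_l$ and its Bregman distance

$$D_l(U,U')=\Phi_l(U)-\Phi_l(U')-\langle\nabla\Phi_l(U'),U-U'\rangle.$$

Write $\alpha=\Phi_l(U)$ and $\beta=\Phi_l(U')$. From (9) and the inequality $\beta\ln(\alpha/\beta)\le2\sqrt{\alpha\beta}-2\beta$, we obtain

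$$D_l(U,U')\ge(\sqrt\alpha-\sqrt\beta)^2+\tfrac12\beta\|a(U)-a(U')\|^2.\tag{10}$$

**State of the method.** The state consists of a time $t\in[1,T]$, vectors $X,u\in\mathbb R^n$ and $Y\in\mathbb R^m$, and integers $k_j\ge1$. Each constraint also has a weight $\lambda_l\ge0$ and a vector $a^l$ supported on $N_l$ with $\|a^l\|\le1$. We write $U=(X,t)$ and

$$z_j=\delta e^{u_j},\quad \xi_j=\sqrt{z_j/\eta},\quad p_j=\eta(k_j-1)^2,\quad F_j=-\frac1{c_j}\sum_{l\in J_j}\lambda_la^l_j,\quad L_j=\frac1{c_j}\sum_{l\in J_j}\lambda_l.$$

Between discrete events, the state moves with the constant velocities

$$\dot X=p,\qquad \dot u=F,\qquad \dot Y=\lambda.\tag{11}$$

Thus, $z$ follows entropic mirror descent, $p$ is $z$ rounded down, and $X$ accumulates $p$.

To *linearize* constraint $l$ means the following. Choose $\sigma\in(0,T-t]$ so that the future point $U'=U+\sigma(p,1)$ satisfies

$$D_l(U,U')\le2\eta,\qquad D_l(U,U')\ge\eta\ \text{ unless }\ \sigma=T-t.\tag{12}$$

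This is possible because $D_l(U,U+\sigma(p,1))$ is continuous and nondecreasing in $\sigma$ and vanishes at $\sigma=0$. Then choose $\lambda_l$ and $a^l$ so that

$$|\lambda_l-\Phi_l(U')|\le\zeta,\qquad \|\lambda_la^l-\Phi_l(U')a(U')\|\le\zeta.\tag{13}$$

Unless it is replaced earlier, this linearization *expires* at time $t+\sigma$. Denote by $W$ the total number of linearizations made so far.

**The method.** Start with $t=1$, all $k_j=1$, and $X,u,Y,\lambda,a^l$ equal to zero. Linearize the $v$ constraints violated at the origin. Then repeatedly apply the first applicable rule.

1. If $\sum_l\lambda_l+\sum_jc_jp_j+\eta W\ge H$, return $Y$.
2. If $t=T$, return $\bar x=X/T$.
3. If $F_j>12\sqrt{\eta L_j}$ for some $j$, increase $X_j$ by $\sqrt{\eta/L_j}$ and linearize all $l\in J_j$.
4. If $|\xi_j-k_j|=1$ for some $j$, set $k_j=\xi_j$ and linearize all $l\in J_j$.
5. If the linearization of some constraint expires, linearize this constraint again.
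6. Otherwise, follow (11) until rule 2, 4, or 5 applies.

The rounding error $z_j-p_j$ is of order $\sqrt{\eta z_j}$, and rule 3 keeps $F_j$ below a multiple of $\sqrt{\eta L_j}$. Only the product of these two quantities enters the error. Hence, tolerances of order $\sqrt\eta$ produce an error of order $\eta$, which is the source of the quadratic gain.

**Theorem 1.** *Under the assumptions of this section, the method returns an answer (a) or (b). It uses*

$$O\big(s^2\Lambda^4(v+\sqrt s\,MR/\varepsilon)\big)\ \text{oracle calls and}\ \ O\big(s^4\Lambda^4(v+\sqrt s\,MR/\varepsilon)\big)\ \text{other operations},$$

*where $\Lambda=20+3\ln(2smMR/\varepsilon)$ in the original units.*

**Proof.** *Step 1. The linearizations remain accurate.* Call a constraint *dormant* if it has never been linearized. For such a constraint, $g_l(0)\le0$, $\lambda_l=0$, and $X_j=p_j=0$ for $j\in N_l$. Since $g_l^*\ge-g_l(0)\ge0$, formula (7) shows that $\Phi_l(U)\le\delta$ and that $\Phi_l(U)$ does not increase with time.

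For any other constraint, the coordinates of $U$ on which $\Phi_l$ depends move along a straight line toward the point $U'$ of its last linearization. By convexity, $D_l(U,U')$ does not increase on the way, so it stays below $2\eta$. By (10),

$$|\sqrt\alpha-\sqrt\beta|\le\sqrt{2\eta},\qquad \beta\|a(U)-a(U')\|^2\le4\eta.$$

In particular, $\alpha\le2\beta+4\eta$, $\beta\le2\alpha+4\eta$, and $|\alpha-\beta|\le2\sqrt{2\eta\beta}+2\eta$. Using (13) and $\zeta\le\eta$, we get

$$\Phi_l(U)\le2\lambda_l+6\eta,\qquad \lambda_l\le2\Phi_l(U)+5\eta,\qquad \|\alpha a(U)-\lambda_la^l\|\le5\sqrt{\eta\beta}+3\eta.\tag{14}$$

*Step 2. Rule 3 decreases $\sum_l\Phi_l(U)$ by at least $\eta c_j$.* We always have $F_j\le L_j$. Hence, when the rule applies, $L_j>0$ and $h=\sqrt{\eta/L_j}<1/12$. Let $l\in J_j$ be nondormant. By (8), (14), and the inequality $e^\theta\le1+\theta+\theta^2$ for $\theta\le1$, the change in $\Phi_l$ is at most

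$$\begin{aligned}h\alpha a_j(U)+2\alpha h^2&\le h\lambda_la^l_j+5h\sqrt{\eta\beta}+3\eta h+(4\beta+8\eta)h^2\\&\le h\lambda_la^l_j+7\lambda_lh^2+3\eta.\end{aligned}$$

The last step uses $2h\sqrt{\eta\beta}\le\eta+\beta h^2$ and $\beta\le\lambda_l+\eta$. The final bound also holds for dormant constraints, since $\delta\le\eta$. Its sum over $l\in J_j$ is

$$c_j(-hF_j+7L_jh^2+3\eta)\le c_j(-12\eta+10\eta)\le-\eta c_j.$$

*Step 3. The rounding error.* Rule 4 maintains $|\xi_j-k_j|\le1$, and $k_j\ge1$ because $\xi_j>0$. Therefore,

$$0\le z_j-p_j\le4\eta\xi_j,\qquad \xi_j\le\sqrt{p_j/\eta}+2.$$

Put $F_j^+=\max\{F_j,0\}$ and

$$E=\eta\int_1^t\sum_jc_j\xi_jF_j^+\,d\tau.$$

Time advances only when rules 1 and 3 do not apply. At such times, the Cauchy–Schwarz inequality and $\sum_jc_jL_j\le s\sum_l\lambda_l$ give

$$\sum_jc_j\xi_jF_j^+\le12\sum_jc_j\sqrt{p_jL_j}+2\sum_l\lambda_l\|a^l\|_1\le6\sqrt s\,H+2\sqrt s\,H.$$

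Consequently,

$$E\le8\eta\sqrt s\,HT\le H/60.\tag{15}$$

At the same times, $z_j\le2p_j+8\eta\le2H+8$. Since $u$ has no jumps, (6) implies that $u_j\le\Lambda$ throughout the run.

Write $W=v+W_3+W_4+W_5$, where $W_i$ counts the linearizations caused by rule $i$. Before each increase of $k_j$, the value $\xi_j$ must grow by at least one from its value at the previous change of $k_j$ (or at the start). The decreases of $k_j$ are no more numerous than the increases. Since $\dot\xi_j=\xi_jF_j/2$, it follows that $\eta W_4\le E$.

*Step 4. The main inequality.* Fix $x\in Q$. During the motion (11), a nondormant constraint satisfies

$$\frac{d}{dt}\Phi_l(U)=\langle\nabla\Phi_l(U'),(p,1)\rangle+\frac d{dt}D_l(U,U').$$

The last term is nonpositive. By (12), its integral is at most $-\eta$ over the lifetime of every linearization that is replaced under rule 5.

For the first term, write $a'=a(U')$. Fenchel's inequality and (13) give

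$$\beta\big(\langle a',p\rangle-g_l^*(a')\big)\le\beta\big(g_l(x)+\langle a',p-x\rangle\big)\le\lambda_lg_l(x)+\lambda_l\langle a^l,p-x\rangle+\zeta(H+3),$$

because $|g_l(x)|\le2$ and $\|p-x\|\le H+1$. On the other hand,

$$\frac d{dt}\sum_jc_j(z_j-u_jx_j)=\sum_jc_jF_j(z_j-p_j)-\sum_l\lambda_l\langle a^l,p-x\rangle\le4\dot E-\sum_l\lambda_l\langle a^l,p-x\rangle.$$

When these relations are added, the inner products cancel.

Let $\mu=\sum_l\Phi_l(U)+\sum_jc_jz_j$. Initially, $\mu\le e\delta m+\delta sm\le1$. Also, $mT\zeta(H+3)\le1$. Integrating, and accounting for the jumps by Step 2, we obtain

$$\mu+\eta(W_3+W_5)\le2+4E+\sum_jc_ju_jx_j+\sum_lY_lg_l(x).$$

Now use $\sum_jc_ju_jx_j\le\Lambda$, $\eta v\le1$, $\eta W_4\le E$, and (15). This yields

$$\mu+\eta W\le\Lambda+3+\frac H{12}+\sum_lY_lg_l(x)\qquad\text{for all }x\in Q.\tag{16}$$

*Step 5. Correctness and the number of linearizations.* Each application of rules 3–5 increases $W$, so the method terminates. At most $W$ constraints are nondormant. If rule 1 stops the method, then (14) gives $H\le2\mu+6\eta W$. By (16), for every $x\in Q$,

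$$\sum_lY_lg_l(x)\ge\frac H6-\frac H{12}-\Lambda-3=\Lambda-3>0.$$

If rule 2 stops the method, then $\Phi_l(U)\le2H+8$ for all $l$. By (6) and (8), $Tg_l(X/T)\le\Lambda$, that is, $g_l(\bar x)\le\varepsilon$. Clearly, $\bar x\ge0$.

Before any application of rules 3–5, we have $\eta W<H$. Rule 5 adds $\eta$ to $\eta W$, and rule 4 adds at most $E\le H$. By Step 2 and (14), rule 3 adds $\eta c_j\le\sum_l\Phi_l(U)\le6H+1$. Hence,

$$W\le8H/\eta=O\big(\Lambda^2(v+\sqrt s/\varepsilon)\big).\tag{17}$$

*Step 6. The cost of one linearization.* We use the following property of the ellipsoid method [2], [10, Section 5.2]. Suppose that a convex function on a ball in $\mathbb R^s$ has values in an interval of length $V$. Then a point of the ball with error at most $\theta V$ is found in $O(s^2\ln(2/\theta))$ oracle calls, with $O(s^2)$ operations per call.

Call a quantity *moderate* if its absolute value is at most $e^{O(\Lambda)}$. The numbers $T$, $1/\eta$, $1/\zeta$, and $\|p\|$ are moderate. So is $\|X\|\le HT+W$, and hence so are all points of the segment on which $U'$ is sought. The current value $\Phi_l(U)$ is $O(H)$ by (14), since rule 3 at most doubles it.

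The function minimized in (7) is $1$-strongly convex. Its minimizer lies in the unit ball around $X$ in the coordinates $N_l$, where the function is $2$-Lipschitz. Thus, $O(s^2\Lambda)$ oracle calls determine $G_l$ and $a$ at any point of the segment with any prescribed accuracy $e^{-O(\Lambda)}$. The approximation of $a$ lies in the unit ball. The same calls determine the moderate number

$$g_l^*(a)=\big(\langle a,X\rangle-\tfrac12\|a\|^2-G_l\big)/t.$$

Add (9) to the same inequality with $U$ and $U'$ interchanged. This shows that $a$, and therefore $\nabla G_l$, is Hölder continuous on the segment, with exponent $1/2$ and a moderate constant.

Consider the nondecreasing function

$$\bar D(\sigma)=\min\{D_l(U,U+\sigma(p,1)),\,3\eta\}.$$

By (10), $D_l(U,U')\le3\eta$ implies $\Phi_l(U')\le2\Phi_l(U)+6\eta$. Thus, a rough value of $G_l(U')$ shows either that $\bar D(\sigma)=3\eta$ or that $\Phi_l(U')$ is moderate. It follows that $\bar D$ can be evaluated with error $\eta/8$ in $O(s^2\Lambda)$ calls. It also follows that $\bar D$ is Hölder continuous with exponent $1/2$ and a moderate constant.

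If the estimate of $\bar D(T-t)$ is at most $7\eta/4$, take $\sigma=T-t$. Otherwise, bisect until an estimate falls in $[5\eta/4,7\eta/4]$. In both cases, (12) holds. While the bisection continues, the true values at the ends of the interval differ by at least $\eta/4$. By Hölder continuity, it stops after $O(\Lambda)$ steps. One more evaluation gives (13). Hence, a linearization costs $O(s^2\Lambda^2)$ calls and $O(s^4\Lambda^2)$ operations.

*Step 7. Bookkeeping.* The components of $X$, $u$, and $Y$ are piecewise linear in time. For each, we store its velocity and its value and time at the last update. A linearization changes $F_j$ and $L_j$ for at most $s$ variables. For these variables, we test rule 3 and compute the next time of rule 4 in closed form. The sum in rule 1 is updated along with its terms.

Records are created at first use. They, the pending applications of rule 3, and the event times are kept in balanced search trees. This adds $O(s\Lambda)$ operations per linearization. Together with (17), this proves the theorem. ∎

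## 3. THE PRIMAL–DUAL PROPERTY OF THE METHOD

We now allow the functions to be long sums of sparse terms. Consider the problem

$$f(x)=g_0(x)\to\min_{g_1(x)\le0,\dots,g_m(x)\le0,\ x\ge0},\qquad g_l(x)=b_l+\sum_ig_{li}(x).\tag{18}$$

Each term $g_{li}:\mathbb R^n\to\mathbb R$ is convex, vanishes at the origin, depends on at most $s$ variables, and has its own oracle. It is $M_{li}$-Lipschitz, where $M_{li}>0$ and $\sum_iM_{li}\le M$ for $l=0,\dots,m$. Each function has at least one term, which may be zero.

Let $K$ be the total number of terms, and let $c_j\ge1$ be the number of terms containing $x_j$. Define $Q$ by (4). We have random access to the numbers $b_l$ and to the incidence arrays of terms and variables. The $v$ constraints with $b_l>0$ are listed. The partial sums $M_{l1}+\dots+M_{li}$ are available at unit cost. This last condition is automatic if the $M_{li}$ are equal; otherwise it requires $O(K)$ preprocessing.

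Define the dual function and the duality gap by

$$\varphi(\lambda)=\min_{x\in Q}\Big\{f(x)+\sum_{l=1}^m\lambda_lg_l(x)\Big\},\qquad \Delta(x,\lambda)=f(x)-\varphi(\lambda).$$

The notation $\tilde O$ hides a fixed power of $\ln(2sKMR/\varepsilon)$.

**Theorem 2.** *Under the assumptions of this section, let problem (18) have a feasible point in $Q$, and let $0<\varepsilon\le MR$. Then a deterministic method finds $\bar x\ge0$ and $\bar\lambda\ge0$ such that*

$$\Delta(\bar x,\bar\lambda)\le\varepsilon,\qquad g_l(\bar x)\le\varepsilon,\quad l=1,\dots,m.$$

*It uses $\tilde O(s^2(v+\sqrt s\,MR/\varepsilon))$ oracle calls and $\tilde O(s^4(v+\sqrt s\,MR/\varepsilon))$ other operations. If $Q$ contains a solution $x_*$, then $f(\bar x)-f(x_*)\le\varepsilon$.*

**Proof.** Fix a level $\theta$. Put $b_0'=b_0-\theta$, and $b_l'=b_l$ for $l\ge1$. For each $l$, arrange the terms of $g_l$ as the leaves of a balanced binary tree of depth at most $d=\lceil\log_2K\rceil$. For a node $\nu$, let $M_\nu$ be the sum of the $M_{li}$ below it. Introduce a variable $y_\nu=y_\nu'-y_\nu''$ with $y'_\nu,y''_\nu\ge0$. Consider the system

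$$\begin{aligned}g_{li}(x)/M_{li}-y_\nu&\le0&&\text{for a leaf }\nu=(l,i),\\(M_{\nu_1}y_{\nu_1}+M_{\nu_2}y_{\nu_2})/M_\nu-y_\nu&\le0&&\text{for a node }\nu\text{ with children }\nu_1,\nu_2,\\y_\nu+b_l'/M_\nu&\le0&&\text{for the root }\nu\text{ of tree }l.\end{aligned}\tag{19}$$

Each function in (19) is convex and $3$-Lipschitz and depends on at most $6s$ variables. The variable $x_j$ occurs in $c_j$ inequalities, and each new variable occurs in two. At most $v+1$ inequalities are violated at the origin. The trees need not be built, because nodes correspond to intervals of indexes and can be generated when needed.

Given $x\in Q$, define $y$ by making the first two lines of (19) equalities. Take $y'$ and $y''$ to be its positive and negative parts. Each $y_\nu$ is an average of leaf values, and the absolute leaf values sum to at most $\sum_jc_jx_j\le R$. Thus, $\sum_\nu|y_\nu|\le(d+1)R$, and the extended point has weighted norm at most $R'=(2d+3)R$.

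Apply Theorem 1 to (19) with radius $R'$ and accuracy $\varepsilon/(2(d+2)M)$. In case (a), summing the errors along the trees gives a point $\bar x\ge0$ with

$$f(\bar x)\le\theta+\varepsilon/2,\qquad g_l(\bar x)\le\varepsilon/2,\quad l=1,\dots,m.\tag{20}$$

In case (b), substitute the extension of an arbitrary $x\in Q$ into the certificate. All functions in (19) vanish except those at the roots. Dividing the root multipliers by the corresponding $M_\nu$, we get numbers $Y_l\ge0$ with

$$Y_0(f(x)-\theta)+\sum_{l\ge1}Y_lg_l(x)>0\qquad\text{for all }x\in Q.$$

Since $Q$ contains a feasible point, $Y_0>0$. Hence, $\bar\lambda_l=Y_l/Y_0$ satisfies $\varphi(\bar\lambda)\ge\theta$.

It remains to bisect on $\theta$. At $\theta_-=f(0)-MR$, we have $\varphi(0)\ge\theta_-$. At $\theta_+=f(0)+MR$, case (b) is impossible, so we obtain (20). After $O(\ln(2MR/\varepsilon))$ runs, we have levels with $\theta_+-\theta_-\le\varepsilon/2$, a point satisfying (20) for $\theta_+$, and multipliers with $\varphi(\bar\lambda)\ge\theta_-$. Therefore, $\Delta(\bar x,\bar\lambda)\le\varepsilon$. The last assertion follows from weak duality. ∎

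Slater's condition and the existence of a dual solution were not used.

**Corollary.** *Consider a linear program on the nonnegative orthant, given by row and column arrays and the list of the $v$ constraints violated at the origin. Suppose that its matrix, including the objective row, has entries in $[-1,1]$, with at most $s_n$ nonzero entries per row and $s_m$ per column. Let $B\ge\varepsilon$ be a known bound on the $\ell_1$ norm of a solution. Then the conclusions of Theorem 2 are attained in $\tilde O(v+s_ns_mB/\varepsilon)$ operations.*

**Proof.** Treat each matrix entry as a term, and take $s=1$, $M_{li}=1$, $M=s_n$, and $R=s_mB$. ∎

## 4. LOWER BOUNDS

The following bounds hold even when there is no objective and no multipliers are required. The method knows the incidence arrays and the values of all constraints at the origin. It is promised that a solution $x_*\ge0$ with $\|x_*\|_1\le B$ exists. It must return a point $\bar x\ge0$ that violates no constraint by more than $\varepsilon$.

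**Theorem 3.** *Let $s_n,s_m\ge2$ and $k=\lfloor B/(4\varepsilon)\rfloor\ge1$.*

*(i) Consider systems of $\sqrt2$-Lipschitz linear inequalities in two variables each, with every variable in at most $s_m$ inequalities. A randomized method that succeeds with probability at least $2/3$ needs at least $k(s_m-1)/3$ oracle calls in the worst case.*

*(ii) Consider systems $Ax\le b$ whose nonzero entries are $\pm1$, with at most $s_n$ of them per row and $s_m$ per column. A deterministic method must read at least $k(s_n-1)(s_m-1)/2$ entries in the worst case.*

**Proof.** (i) Take $k$ pairs of variables with the known constraints $4\varepsilon-x_j-x_j'\le0$. Assign $s_m-1$ further constraints to each pair. All of these are identically zero except one, whose position is uniformly random. The exceptional constraint is $x_j\le0$ or $x_j'\le0$, with equal probabilities. There is a solution of norm $4\varepsilon k\le B$.

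Fix the random bits of a method that makes at most $N$ calls, and consider its run when all hidden constraints answer zero. With probability at least $1-N/(k(s_m-1))$, this run misses the exceptional position, so the actual output is the same. An acceptable point has $\max\{x_j,x_j'\}\ge3\varepsilon/2$ for every $j$. Hence, this output fails for at least one of the two versions of the exceptional constraint. The failure probability is at least $\frac12\big(1-N/(k(s_m-1))\big)$, which proves (i).

(ii) Put $q=s_m-1$. Take $k$ independent blocks of $s_n$ variables. Each block has the known row $\sum_jx_j\le4\varepsilon$ and $q$ rows $\sum_jA_{lj}x_j\le-4\varepsilon$ with hidden signs. The block has a solution of norm $4\varepsilon$ if all hidden entries in one of its columns equal $-1$.

Call a column *open* if no hidden entry $+1$ has been revealed in it. When a new entry is read, the adversary answers $-1$ if fewer than $\lfloor q/2\rfloor$ hidden entries of this column have been read, or if this is the only open column of the block. Otherwise, it answers $+1$. Every block therefore retains an open column, and closing a column takes more than $q/2$ reads.

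Suppose that fewer than $k(s_n-1)q/2$ entries are read. Then some block retains two open columns. If the output satisfies the known row to within $\varepsilon$, one of these two columns has $\bar x_j\le5\varepsilon/2$. Complete that column with $-1$, and all other unread entries of the block with $+1$. Complete the other blocks so that they are feasible.

In the chosen block, the hidden entries of every other column have a nonnegative sum. The average of the $q$ left-hand sides at $\bar x$ is thus at least $-5\varepsilon/2$. This exceeds $-4\varepsilon+\varepsilon$, so the output is wrong. ∎

In both constructions, $v=O(s_mB/\varepsilon)$, and the size of the problem is polynomial in $s_n$, $s_m$, and $B/\varepsilon$. With $R=s_mB$, part (i) matches Theorems 1 and 2 up to logarithms for fixed $s\ge2$. Part (ii) matches the corollary up to logarithms.

## 5. CONCLUDING REMARKS

Remarks 1–3 relate the results to earlier work.

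**Remark 1.** The bounds for the sparse methods in [1, 3–5] are quadratic in $1/\varepsilon$. For linear problems, (2) is essentially never worse than (1). Indeed, setting to zero the components of $x_*$ below $\varepsilon/M$ changes every row by at most $\varepsilon$. Each remaining component satisfies $Mx_{*j}/\varepsilon\le(Mx_{*j}/\varepsilon)^2$. Theorem 2 can then be applied with the constraints relaxed by $\varepsilon$.

**Remark 2.** For linear inequalities on the unit cube, Sherman's method [7] takes $\tilde O(KM/\varepsilon)$ operations, where $K$ is the number of nonzero entries. The randomized coordinate method of Sidford and Tian [8] takes $\tilde O(ns_mM/\varepsilon)$ operations when $m\ge n$ and $\varepsilon\le M$. In (2), $K$ is replaced by $\sum_jc_jx_{*j}\le K$, which can be arbitrarily smaller. For matrix games with entries in $[-1,1]$ and at most $r$ nonzero entries per row and column, [9] gives the randomized bounds $\tilde O(K+r/\varepsilon^2)$ and $\tilde O(K+\sqrt{Kr}/\varepsilon)$.

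All these results concern linear functions. For nonlinear terms, splitting methods such as [11] converge at the rate $1/\varepsilon$, but each iteration processes all terms. The number of oracle calls when the domain and the Lipschitz constant are measured in different norms is studied in [12]. Theorems 1 and 2 bound the total work as well, for the narrower class of sparse problems.

**Remark 3.** Several ingredients of the method are known. Exponential penalties are standard in the multiplicative weights method [13], and lazy updates of such penalties are used in [14]. Coordinate steps scaled by the current curvature of an exponential penalty are used in [8]. Updating a component when it crosses a level is the principle of quantized-state integration of differential equations [15], and future states are used for stiff equations in [16]. The contribution here is the combination of square-root tolerances in rules 3 and 4 with the choice (12), which lets the single inequality (16) account for all updates.

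**Remark 4.** Free variables and an arbitrary initial point $x^0$ are handled by the substitution $x=x^0+x'-x''$ with $x',x''\ge0$. Then $R$ bounds $\sum_jc_j|x_{*j}-x_j^0|$, and $v$ counts the constraints violated at $x^0$.

**Remark 5.** The bounds are stated for operations on real numbers; bit complexity is not analyzed. The powers of $s$ and of the logarithms have not been optimized. The point $\bar x$ is nonnegative, but need not belong to $Q$. No claim is made about the best dependence on $s_n$ for randomized methods.

**Example 1.** Let $M$, $s$, and all $c_j$ in (3) be bounded by constants. Suppose that a solution has at most $k$ nonzero components, each at most one, in unknown positions, and that $k$ is known. Every constraint violated at the origin involves one of these components, so $v=O(k)$. The sparse subgradient method has the bound $\tilde O(k/\varepsilon^2)$. Theorem 1 gives $\tilde O(k/\varepsilon)$, for arbitrary nonsmooth convex $g_l$ and with only logarithmic dependence on the size of the system.

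**Example 2.** In truss topology design [4], which motivated [1], the elongation of bar $l$ is a linear form $\langle A_l,x\rangle$ in at most six nodal displacements. With $q$ displacement vectors, consider the nonlinear constraints

$$\Big(\sum_{i=1}^q\langle A_l,x^i\rangle^2\Big)^{1/2}\le1$$

and a linear objective. Each constraint depends on at most $6q$ variables. For fixed $q$, Theorem 2 and Remark 4 give the displacements and the multipliers in $\tilde O(MR/\varepsilon)$ operations, after the objective has been read. Here $v=0$, and $R$ bounds the sum of the absolute optimal displacements, each weighted by the number of terms in which it occurs.
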